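\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\val}{\mathrm{val}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\relint}{\operatorname{relint}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\boldb}{\boldsymbol{b}}
\newcommand{\boldc}{\boldsymbol{c}}
\newcommand{\boldd}{\boldsymbol{d}}
\newcommand{\one}{\boldsymbol{1}}
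\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{The limit and the rate of convergence of finite adaptability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finite adaptability approximates a two-stage robust linear problem by allowing only $k$ values for the recourse. Kedad-Sidhoum, Medvedev, and Meunier showed that the convergence criterion of Bertsimas and Caramanis is not sufficient, and replaced it by a sufficient one. We give a criterion that is necessary and sufficient, together with a formula for the limit, and deduce that convergence is decidable. We then study, instance by instance, how many values are needed to come within $\eps$ of the limit. This number is always polynomial in $1/\eps$. If the recourse matrix is deterministic, it is $\eps^{-\alpha}$ up to logarithmic factors, with $\alpha$ rational, even in the presence of bounded integer variables. If only the right-hand side is uncertain and the variables are continuous, its exact order is $\eps^{-\alpha}\log^\beta(1/\eps)$, for two explicit integers $\alpha$ and $\beta$. In this last setting, generic instances converge exponentially fast, in every dimension. The proofs rest on results about covering a polytope with members of an infinite family of polyhedra.
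\end{abstract}

\maketitle

\section{Introduction}

We consider the two-stage robust problem
\begin{equation}\label{comp}\tag{CompAdapt$(\Omega)$}
\begin{array}{rll}
\displaystyle\inf_{\x,\y(\cdot)} & \displaystyle \boldc^{\top}\x + \sup_{\omega \in \Omega}\boldd^{\top}\y(\omega) \\
\text{s.t.} & A(\omega)\x+B(\omega)\y(\omega)\leq \boldb(\omega) & \forall \omega \in \Omega \, .
\end{array}
\end{equation}
The uncertainty set $\Omega\subseteq\bbR^n$ is a polytope of dimension $n\geq1$, and the maps $A(\cdot)$, $B(\cdot)$, and $\boldb(\cdot)$ are affine. The decision $\x$ is taken before $\omega$ is known, and the recourse $\y(\omega)$ afterwards. Some coordinates of $\x$ and $\y$ may be required to be integers. We assume that each of these ranges over a given finite set. The continuous coordinates need not be bounded.

In \emph{finite adaptability}, due to Bertsimas and Caramanis~\cite{BC}, one prepares $k$ values of the recourse in advance:
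\begin{equation}\label{adapt}\tag{Adapt$_k(\Omega)$}
\begin{array}{rll}
\displaystyle\inf_{\substack{\Omega_1\cup\dots\cup\Omega_k=\Omega \\ \x,\y_1,\ldots,\y_k}} & \displaystyle\boldc^\top \x + \max_{i \in [k]}\boldd^{\top}\y_i \\[3ex]
\text{s.t.} & A(\omega)\x+B(\omega)\y_i\leq \boldb(\omega) & \forall i \in [k] \;\; \forall \omega \in \Omega_i\, .
\end{array}
\end{equation}
Write $\val^*$ and $\val_k$ for the values of these two problems. The sequence $\val_k$ is non-increasing, and its limit $\val_\infty$ is at least $\val^*$. Two basic questions about the method are whether $\val_\infty=\val^*$, and how large $k$ must be for $\val_k$ to be close to its limit.

Bertsimas and Caramanis stated that $\val_\infty=\val^*$ under a continuity assumption. Kedad-Sidhoum, Medvedev, and Meunier~\cite{KMM} found counter-examples and proved the equality under a stronger assumption. Their proof is by compactness and gives no rate. Recently, Rezaei, Wei, and Han~\cite{RWH} obtained rates for convex problems with a compact recourse set and a strictly feasible recourse in every scenario. For affine data, their bound is $\val_k-\val^*=O(k^{-1/n})$. Other works bound the number of values needed for exact optimality when only the objective is uncertain or the recourse is purely integer; see Hanasusanto, Kuhn, and Wiesemann~\cite{HKW}, Subramanyam, Gounaris, and Wiesemann~\cite{SGW}, and Kurtz~\cite{Kurtz}. El Housni and Goyal~\cite{EG} proved worst-case lower bounds in which the size of the instance grows. We know of no earlier characterization of convergence, and of no result giving the rate of each instance in a general class.

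Our first theorem identifies the limit. An \emph{arc} is a map $\gamma\colon[0,1]\to\Omega$ whose coordinates are polynomials of degree at most $n$. A pair $(\x,\y)$ is \emph{initially feasible} on $\gamma$ if, for some $\delta>0$, it satisfies the constraints at $\gamma(s)$ for all $s\in[0,\delta]$. The limit turns out to be the value of a completely adaptable problem whose scenarios are arcs.

\begin{theorem}\label{thm:limit}
For every instance,
\[
\val_\infty=\inf_{\x}\ \sup_{\gamma\text{ arc}}\ \inf_{\y}\bigl\{\boldc^\top\x+\boldd^\top\y\colon (\x,\y)\text{ is initially feasible on }\gamma\bigr\}\,.
\]
For rational data, $\val_\infty$ is infinite or algebraic, it can be computed, and the equality $\val_\infty=\val^*$ is decidable.
\end{theorem}

Section~\ref{sec:limit} restates this formula as a continuity assumption that is necessary and sufficient for convergence.

Suppose now that $\val_\infty$ is finite. Let $N(\eps)$ be the smallest $k$ for which \eqref{adapt} has a feasible solution of value at most $\val_\infty+\eps$. All estimates below are for $\eps\to0$ or $k\to\infty$, and their constants depend on the instance. The next theorem requires neither boundedness of the continuous variables nor strict feasibility.

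\begin{theorem}\label{thm:poly}
Suppose that $\val_\infty$ is finite. Then $N(\eps)=O(\eps^{-\alpha})$ for some $\alpha>0$. Equivalently, $\val_k-\val_\infty=O(k^{-1/\alpha})$.
\end{theorem}

The exponent cannot be bounded in terms of $n$ (Example~\ref{ex:slow}). With fixed recourse, we prove lower and upper bounds with the same exponent.

\begin{theorem}\label{thm:rational}
Suppose that $B(\cdot)$ is deterministic and that $\val_\infty$ is finite. Then there are a rational number $\alpha\geq0$ and constants $c_1,c_2>0$ such that, for all small $\eps>0$,
\[
c_1\,\eps^{-\alpha}\leq N(\eps)\leq c_2\,\eps^{-\alpha}\log^n(1/\eps)\,.
\]
\end{theorem}

Every non-negative rational number occurs (Examples~\ref{ex:rational} and~\ref{ex:all}). Our most precise result concerns right-hand side uncertainty, which is the setting of the tractability results of~\cite{KMM}.

\begin{theorem}\label{thm:exact}
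Suppose that $A(\cdot)$ and $B(\cdot)$ are deterministic, that all variables are continuous, that $\val^*$ is finite, and that \eqref{adapt} is feasible for some $k$. Then $\val_\infty=\val^*$, and there are integers $\alpha,\beta\geq0$ with $\alpha+\beta\leq n$ such that
\[
N(\eps)=\Theta\bigl(\eps^{-\alpha}\log^\beta(1/\eps)\bigr)\,.
\]
Consequently,
\[
\val_k-\val^*=\begin{cases}
\Theta\bigl((k^{-1}\log^\beta k)^{1/\alpha}\bigr)&\text{if }\alpha\geq1,\\
\exp\bigl(-\Theta(k^{1/\beta})\bigr)&\text{if }\alpha=0\text{ and }\beta\geq1,\\
0\text{ for all large }k&\text{if }\alpha=\beta=0.
\end{cases}
\]
\end{theorem}

The two integers are given explicitly in Section~\ref{sec:exponents}, and can be computed by linear programming. Every pair with $\alpha+\beta\leq n$ occurs (Example~\ref{ex:all}), so the theorem lists exactly the possible rates. The order $k^{-1/n}$, which one would expect from a regular grid on $\Omega$, is the slowest of them and is exceptional.

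\begin{proposition}\label{prop:generic}
Fix $\Omega$, $A$, $B$, $\boldc$, $\boldd$, and a set of uncertain rows. Write $\boldb(\omega)=\boldb_0+F\omega$, where the other rows of $F$ are zero. For almost every such $F$, and for every $\boldb_0$ for which the hypotheses of Theorem~\ref{thm:exact} hold, we have $\alpha=0$ and $\beta\leq1$. In particular, $\val_k-\val^*=O(e^{-ck})$ for some $c>0$.
\end{proposition}

Since the constants depend on the instance, this is consistent with the lower bounds of~\cite{EG}. We leave open the exact logarithmic factor in Theorem~\ref{thm:rational}, and whether $\log N(\eps)/\log(1/\eps)$ always has a rational limit when $B(\cdot)$ is uncertain.

\section{Asymptotic optimality}\label{sec:limit}

When $\val^*$ is finite, Theorem~\ref{thm:limit} says that $\val_\infty=\val^*$ if and only if the following holds.
\begin{quote}
{\bf Arc continuity assumption:} \emph{For each $\eps>0$, one can choose $\x$ so that every arc $\gamma$ admits a $\y$ with $(\x,\y)$ initially feasible on $\gamma$ and $\boldc^\top\x+\boldd^\top\y\leq\val^*+\eps$.}
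\end{quote}
The ``modified continuity assumption'' of~\cite{KMM} has the same order of quantifiers, but asks for a single $\y$ that is feasible on a whole neighborhood of a given scenario. The next two examples show that neighborhoods ask too much, and that curves of lower degree ask too little.

\begin{example}[Neighborhoods are not necessary]
Take $\Omega=[-1,1]$, a zero objective, and the constraints $\omega y\geq\omega$ and $\omega y\geq-\omega$. The values $y=1$ and $y=-1$ show that $\val_2=\val^*=0$. No value of $y$ is feasible on both sides of $0$.
\end{example}

\begin{example}[Degree $n$ is needed]
Take a zero objective and the constraint $y_0+\sum_{i=1}^ny_i\omega_i=0$, with $y_1,\dots,y_n\in[-1,1]$. Add binary recourse variables forcing one of $y_1,\dots,y_n$ to equal $1$. The sets on which a fixed recourse is feasible are the hyperplane sections of $\Omega$. Thus $\val^*=0$ and $\val_\infty=+\infty$. Yet every polynomial curve of degree at most $n-1$ lies in a hyperplane.
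\end{example}

\subsection{Geometric preliminaries}

We use two standard facts on semialgebraic sets; see~\cite[Chapters 2 and 3]{BPR}. First, a set defined from semialgebraic sets by a first-order formula is semialgebraic, and the quantifiers can be eliminated effectively when the coefficients are rational (Tarski--Seidenberg). In particular, finite infima and suprema over semialgebraic families are semialgebraic functions of the parameters. Second, a positive semialgebraic function of $\eps>0$ is equivalent to $c\,\eps^r$ as $\eps\to0$, for some $c>0$ and some rational $r$.

Polyhedra are closed and convex, and $\B(p,r)$ is the open Euclidean ball. For a point $p$ of a polyhedron $C$, set
\[
T_pC\coloneqq\{q\colon p+s(q-p)\in C\text{ for some }s>0\}\,.
\]
This is the polyhedron defined by the inequalities of $C$ that are tight at $p$. It coincides with $C$ near $p$.

The next lemma is a concrete form of a known compactness phenomenon. Compare the compactness of the real spectrum~\cite[Chapter 7]{BCR} and, in piecewise linear geometry, Panti's description of prime ideals by tuples of orthonormal vectors~\cite{Panti}. What we need from it is that its second condition is first-order.

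\begin{lemma}\label{lem:arcs}
Let $P$ be a polytope of dimension $d$ and let $\F$ be any family of polyhedra. Finitely many members of $\F$ cover $P$ if and only if, for every polynomial map $\gamma\colon[0,1]\to P$ of degree at most $d$, some member contains $\gamma([0,\delta])$ for some $\delta>0$.
\end{lemma}

\begin{proof}
Suppose that finitely many members cover $P$. For small $\delta$, each of the affine functions describing them has constant sign on $\gamma((0,\delta])$. A member containing $\gamma(\delta)$ then contains $\gamma((0,\delta])$, and also $\gamma(0)$ since it is closed.

We prove the converse by induction on $d$, the case $d=0$ being clear. Fix $p\in P$. Let $G$ be a facet of $P$ and let $\gamma'\colon[0,1]\to G$ have degree at most $d-1$. The map $\gamma(s)\coloneqq(1-s)p+s\gamma'(s)$ takes its values in $P$ and has degree at most $d$, so some $C\in\F$ contains $\gamma([0,\delta])$. Then $p\in C$, and $T_pC$ contains $\gamma'((0,\delta])$, hence $\gamma'([0,\delta])$. By induction, finitely many sets $T_pC$ with $p\in C\in\F$ cover all facets of $P$. These sets are convex and contain $p$, so they cover $P$. The corresponding members of $\F$ cover a neighborhood of $p$ in $P$. We conclude by compactness of $P$.
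\end{proof}

The first-order criterion allows us to make the same induction quantitative.

\begin{lemma}\label{lem:bound}
Let $P$ be a polytope and let $\Lambda$ be a semialgebraic set. For $\theta\in\Lambda$, let $\F_\theta=\{C_{\theta,y}\colon y\in\bbR^m\}$ be a family of possibly empty polyhedra, where $\{(\theta,y,q)\colon q\in C_{\theta,y}\}$ is semialgebraic. Suppose that each $\F_\theta$ contains a finite cover of $P$. Then there is a semialgebraic function $M\colon\Lambda\to\bbR$ such that each $\F_\theta$ contains a cover of $P$ of size at most $M(\theta)$.
\end{lemma}

\begin{proof}
We use induction on $d=\dim P$. For $d=0$, take $M=1$. For $d\geq1$, $p\in P$, and $r>0$, consider
\[
\F_{\theta,p,r}\coloneqq\bigl\{T_pC\colon p\in C\in\F_\theta\text{ and }C\cap\B(p,r)=T_pC\cap\B(p,r)\bigr\}\,.
\]
These families are semialgebraic in the sense of the statement. By Lemma~\ref{lem:arcs}, the set $\Lambda'$ of triples $(\theta,p,r)$ for which $\F_{\theta,p,r}$ contains a finite cover of $P$ is semialgebraic.

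For every $\theta$ and $p$, there is an $r$ with $(\theta,p,r)\in\Lambda'$. Indeed, in a finite cover of $P$ by members of $\F_\theta$, those containing $p$ cover a neighborhood of $p$ in $P$, because the others are closed. Their cones at $p$ therefore cover $P$, and any small $r$ works.

Apply the induction hypothesis to each facet of $P$, with parameter set $\Lambda'$, and let $M'$ be the sum of the resulting functions. As in the previous proof, cones at $p$ that cover all facets cover $P$. Hence, for $(\theta,p,r)\in\Lambda'$, at most $M'(\theta,p,r)$ members of $\F_\theta$ are needed to cover $P\cap\B(p,r)$.

Call a real number $L\geq1$ \emph{large for $\theta$} if, for every $q\in P$, there is $(\theta,p,r)\in\Lambda'$ with
\[
\B(q,1/L)\subseteq\B(p,r)\qquad\text{and}\qquad M'(\theta,p,r)\leq L\,.
\]
Finitely many of the balls $\B(p,r/2)$ with $(\theta,p,r)\in\Lambda'$ cover $P$, so large numbers exist. Being large is a first-order condition and is preserved when $L$ increases. Thus $L(\theta)\coloneqq1+\inf\{L\colon L\text{ large for }\theta\}$ is semialgebraic and is large for $\theta$. The polytope $P$ is covered by at most $c_PL^d$ balls of radius $1/L$ centered in $P$, with $c_P$ depending only on $P$. We can take $M(\theta)\coloneqq c_PL(\theta)^{d+1}$.
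\end{proof}

\subsection{The limit and the polynomial bound}

Let $z=(\x,t)$, where $\x$ satisfies its integrality constraints and $t\in\bbR$. A \emph{cell} at $z$ is a set
\[
\{\omega\in\Omega\colon A(\omega)\x+B(\omega)\y\leq\boldb(\omega)\}\,,
\]
where $\y$ satisfies its integrality constraints and $\boldc^\top\x+\boldd^\top\y\leq t$. Cells are polyhedra. A non-empty set is \emph{served} at $z$ if it is contained in a cell at $z$. Let $\nu(z)$ be the smallest number of cells at $z$ that cover $\Omega$, and let $Z\coloneqq\{z\colon\nu(z)<\infty\}$. Then
\[
\val_\infty=\inf\{t\colon(\x,t)\in Z\text{ for some }\x\}\qquad\text{and}\qquad N(\eps)=\min_{\x}\nu(\x,\val_\infty+\eps)\,.
\]
Estimates on $N(\eps)$ and on the gap are converted into each other by the implications
\begin{equation}\label{eq:convert}
N(\eps)\leq k\quad\Longrightarrow\quad\val_k-\val_\infty\leq\eps\quad\Longrightarrow\quad N(2\eps)\leq k\,.
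\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Lemma~\ref{lem:arcs}, the pair $(\x,t)$ belongs to $Z$ if and only if every arc admits a $\y$ such that $(\x,\y)$ is initially feasible on it and has cost at most $t$. Taking the infimum over $\x$ and $t$ gives the formula.

An arc is described by $n(n+1)$ real numbers, and the integer variables have finitely many values. This description of $Z$ is therefore a first-order formula, and $Z$ is semialgebraic. Likewise, $\val^*$ is the infimum of the $t$ for which there is an $\x$ such that each point of $\Omega$ is served at $(\x,t)$. For rational data, quantifier elimination computes both values, as infinite or algebraic numbers, and compares them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Lemma~\ref{lem:bound} with $\Lambda=Z$ gives a semialgebraic function $M$ with $\nu\leq M$ on $Z$. Hence $N(\eps)\leq\inf\{M(z)\colon z=(\x,\val_\infty+\eps)\in Z\}$. The right-hand side is a finite positive semialgebraic function of $\eps>0$, so it is $O(\eps^{-\alpha})$ for some $\alpha>0$.
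\end{proof}

\begin{example}[Slow convergence in dimension one]\label{ex:slow}
Let $\Omega=[0,1]$ and fix an integer $q\geq1$. Minimize $x\geq0$ subject to
\[
\omega(1-y_0)\leq x\qquad\text{and}\qquad|\omega y_\ell-y_{\ell-1}|\leq x\quad\forall\ell\in[q]\,.
\]
For $x=\eps$, the zero recourse is feasible on $[0,\eps]$, and $y_\ell=\omega^{-\ell}$ is feasible near any given $\omega>0$. Thus $\val_\infty=\val^*=0$. Now let $x\leq\eps\leq1/6$. A recourse feasible at some point of $[2\eps,3\eps]$ has $y_0\geq1/2$ and, inductively, $y_\ell\geq y_{\ell-1}/(6\eps)$. Its cell has length at most $2\eps/y_q\leq4\eps(6\eps)^q$. Therefore $N(\eps)\geq(6\eps)^{-q}/4$.
\end{example}

\section{Rates of convergence}

When $B(\cdot)$ is deterministic, Minkowski averages of sets served with the same integer decisions are served. This lets us compare covering numbers with ratios of volumes. We make the comparison in boxes whose sides are proportional to the distances to the boundary of a simplex. The device is familiar from Whitney decompositions and from the use of Macbeath regions in cap coverings~\cite{BL}. It loses logarithmic factors in Section~\ref{sec:fixed}. In Section~\ref{sec:rhs}, we determine which of these factors are really present.

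\subsection{When $B(\cdot)$ is deterministic}\label{sec:fixed}

\subsubsection{Cells and volumes}

Fix $z\in Z$. The constants in this section do not depend on $z$. Let $J$ be the finite set of values of the integer part of $\y$ (a singleton if $\y$ is continuous). A \emph{$j$-set} is a set served at $z$ by a recourse with integer part $j\in J$. With $\x$ fixed, the constraints are jointly linear in $\omega$ and $\y$. Thus
\begin{equation}\label{eq:mink}
\text{if $S$ and $S'$ are $j$-sets and $\eta\in[0,1]$, then $\eta S+(1-\eta)S'$ is a $j$-set.}
\end{equation}
Let $D_j$ be the union of the $j$-sets. By Fourier--Motzkin elimination, $D_j$ is described by a number of linear inequalities that is bounded independently of $z$.

A polytope $\tau\subseteq\Omega$ is \emph{clean} if each $D_j$ either contains $\tau$ or is disjoint from $\relint\tau$. A set $J'\subseteq J$ \emph{surrounds} a point $p\in\Omega$ \emph{with radius} $r>0$ if there are $j$-sets $G_j\ni p$, one for each $j\in J'$, whose union contains $\B(p,r)\cap T_p\Omega$. This is a first-order condition, since the $G_j$ can be taken to be cells.

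\begin{lemma}\label{lem:transfer}
Let $\tau$ be clean and let $p\in\relint\tau$, $p''\in\tau$, and $\eta\in(0,1]$. If $J'$ surrounds $p$ with radius $r$, then it surrounds $p'\coloneqq\eta p+(1-\eta)p''$ with radius $\eta r$. In particular, it surrounds every point of $\relint\tau$.
\end{lemma}

\begin{proof}
For $j\in J'$, we have $p\in D_j$, hence $p''\in D_j$. By~\eqref{eq:mink}, the set $\eta G_j+(1-\eta)p''$ is a $j$-set containing $p'$. The same inequalities of $\Omega$ are tight at $p$ and at $p'$, and they are tight on all of $\tau$. So the homothety of center $p''$ and ratio $\eta$ maps $\B(p,r)\cap T_p\Omega$ onto $\B(p',\eta r)\cap T_{p'}\Omega$.
\end{proof}

Let $\tau$ be a clean parallelepiped of any dimension, with center $o$. Volumes are measured in its affine hull, and a point has volume $1$ in dimension zero. Let $\varphi_j(\tau)$ be the supremum of $\vol S/\vol\tau$ over the simplices $S\subseteq\tau$ that are $j$-sets (or $0$ if there is none). Set
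\[
\varphi(\tau)\coloneqq\max_{J'\text{ surrounds }o}\ \min_{j\in J'}\varphi_j(\tau)\qquad\text{and}\qquad\Phi(z)\coloneqq\inf_\tau\varphi(\tau)\,,
\]
the infimum being over all clean parallelepipeds. The next proof shows in particular that some $J'$ surrounds $o$. The function $\Phi$ is semialgebraic on $Z$, and $\Phi\leq1$.

\begin{lemma}\label{lem:lower}
We have $\Phi(z)\geq n^{-n}/\nu(z)$.
\end{lemma}

\begin{proof}
Take a cover by $\nu=\nu(z)$ cells and a clean parallelepiped $\tau$. The cells $C$ of the cover with $\vol(C\cap\tau)<\vol(\tau)/\nu$ cannot cover $\relint\tau$. Choose $p\in\relint\tau$ outside all of them. Let $J'$ be the set of integer parts used by the cells of the cover that contain $p$.

A convex body of dimension $d\geq1$ lies in a homothet of ratio $-d$ of its largest inscribed simplex. So this simplex has at least a fraction $d^{-d}$ of its volume, and $\varphi_j(\tau)\geq n^{-n}/\nu$ for every $j\in J'$.

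The cells of the cover that contain $p$ cover a neighborhood of $p$ in $\Omega$. For $j\in J'$, let $G_j$ be the Minkowski average of those with integer part $j$. It is a $j$-set, and it contains $p+(C-p)/\nu$ for each of these cells $C$. Hence $J'$ surrounds $p$. By Lemma~\ref{lem:transfer}, it surrounds the center of $\tau$.
\end{proof}

\begin{remark}
If $\y$ is continuous, this averaging puts a neighborhood of any scenario in a single cell. So the modified continuity assumption of~\cite{KMM} is also necessary when $B(\cdot)$ is deterministic and the recourse is continuous.
\end{remark}

For a parallelepiped $\tau$ with center $o$, write $\tau_s\coloneqq o+s(\tau-o)$.

\begin{lemma}\label{lem:local}
Let $\tau$ be a clean parallelepiped. Suppose that a set $J'$ attaining $\varphi(\tau)$ surrounds its center $o$ with radius $r$. Then $O(1/\varphi(\tau))$ cells cover the points of $\Omega$ at distance less than $r/2$ from $\tau_{1/4}$.
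\end{lemma}

\begin{proof}
Fix $j\in J'$, and note that $\tau\subseteq D_j$. A simplex contains a parallelepiped with at least a fraction $n^{-n}$ of its volume. So there is a $j$-set $g+\Pi\subseteq\tau$, where $\Pi$ is a parallelepiped centered at the origin and $\vol\tau/\vol\Pi=O(1/\varphi(\tau))$. Taking difference bodies shows that $\Pi\subseteq\tau-o$.

For $u\in\tau_{1/2}$, the point $u'\coloneqq(4u-g)/3$ lies in $\tau$. Hence $u+\Pi/4=\frac14(g+\Pi)+\frac34u'$ is a $j$-set. Choose a maximal family of points $u\in\tau_{1/2}$ such that the sets $u+\Pi/8$ are pairwise disjoint. These sets lie in $\tau$, so there are $O(1/\varphi(\tau))$ of them. By maximality, the sets $u+\Pi/4$ cover $\tau_{1/2}$. With $G_j$ as in the definition of surrounding, the $j$-sets $\frac12(u+\Pi/4)+\frac12G_j$ then cover $\tau_{1/4}+\frac12(G_j-o)$.

Finally, let $\omega\in\Omega$ be at distance less than $r/2$ from $p\in\tau_{1/4}$. The inequalities of $\Omega$ tight at $o$ are tight at $p$, so $o+2(\omega-p)\in\B(o,r)\cap T_o\Omega$. This point belongs to some $G_j$, and thus $\omega\in p+\frac12(G_j-o)$.
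\end{proof}

\subsubsection{The exponent}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
Let $f(\eps)\coloneqq\sup\{\Phi(z)\colon z=(\x,\val_\infty+\eps)\in Z\}$. This is a semialgebraic function with values in $(0,1]$, so $f(\eps)=\Theta(\eps^\alpha)$ for some rational $\alpha\geq0$. Lemma~\ref{lem:lower} gives $N(\eps)\geq n^{-n}/f(\eps)$, which is the lower bound.

For the upper bound, we first choose a solution whose geometry does not degenerate too fast. Given $z$, cut $\Omega$ by the hyperplanes describing the $D_j$, and triangulate the pieces without new vertices. This covers $\Omega$ with at most $K$ simplices all of whose faces are clean, where $K$ does not depend on $z$. Consider the following statement about $(\eps,r)$:
\begin{quote}
There is $z=(\x,\val_\infty+\eps)\in Z$ with $\Phi(z)\geq f(\eps)/2$, and there is a cover of $\Omega$ by at most $K$ simplices with clean faces, such that every $J'$ surrounding the barycenter of one of these faces does so with radius $r$.
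\end{quote}
It is first-order, and for each $\eps>0$ it holds for all sufficiently small $r>0$. Hence there is a constant $a>0$ such that it holds with $r=\eps^a$ for all small $\eps$. Fix such an $\eps$, with the corresponding $z$ and simplices.

Let $\sigma$ be a face of one of the simplices, with vertices $v_0,\dots,v_d$. For $0<\eta<1/2$, let $\sigma^\eta$ be the set of points of $\sigma$ whose barycentric coordinates are all at least $\eta$. We claim that $O(\eps^{-\alpha}\log^d(1/\eta))$ cells cover the points of $\Omega$ at distance less than $\eta r/2$ from $\sigma^\eta$.

Let $o\in\sigma^\eta$ have coordinates $\lambda_0,\dots,\lambda_d$, the largest being $\lambda_0$, say. The parallelepiped
\[
\tau(o)\coloneqq o+\sum_{i=1}^d[-1,1]\,\frac{\lambda_i(v_i-v_0)}{d+1}
\]
lies in $\relint\sigma$ and is therefore clean. By Lemma~\ref{lem:transfer}, a set $J'$ attaining $\varphi(\tau(o))$ surrounds the barycenter of $\sigma$. It does so with radius $r$, and by the same lemma it surrounds $o$ with radius $\eta r$. So Lemma~\ref{lem:local} applies with this radius and uses $O(\eps^{-\alpha})$ cells. Moreover, $\tau(o)_{1/4}$ contains every point of $\sigma$ whose coordinates are within a factor $1+\frac1{4(d+1)}$ of those of $o$. Classify the points of $\sigma^\eta$ by rounding each coordinate down to a power of this factor. One coordinate is always at least $1/(d+1)$, so there are $O(\log^d(1/\eta))$ classes. Taking one $o$ in each class proves the claim.

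Set $\kappa\coloneqq\eps^{a+1}$. Any $\omega\in\Omega$ lies in one of the simplices, where it has at most $n+1$ barycentric coordinates. So for some $\ell\in[n+2]$, none of them lies in $[\kappa^{\ell+1},\kappa^\ell)$. Transfer the coordinates smaller than $\kappa^{\ell+1}$ to the largest one. This yields a point of $\sigma^\eta$ for some face $\sigma$, with $\eta=\kappa^\ell$. Its distance to $\omega$ is at most $n\kappa\eta\operatorname{diam}\Omega$, which is less than $\eta r/2$ for small $\eps$. Applying the claim to the boundedly many pairs $(\sigma,\ell)$ covers $\Omega$ with $O(\eps^{-\alpha}\log^n(1/\eps))$ cells.
\end{proof}

\begin{example}[All positive rational exponents]\label{ex:rational}
Let $\Omega=[0,1]^n$, fix an integer $q\geq1$, and set $x_0=1$. Minimize $x_q$ subject to
\[
|y_{i,\ell}-x_{\ell-1}\omega_i|\leq x_\ell\qquad\forall i\in[n]\;\;\forall\ell\in[q]\,.
\]
A finite cover requires all $x_\ell$ to be positive. The maximal cells are then traces on $\Omega$ of axis-parallel cubes of side $2\min_\ell x_\ell/x_{\ell-1}$. This side is at most $2x_q^{1/q}$, with equality for a geometric progression. Hence $\val_\infty=0$ and $N(\eps)=\lceil\eps^{-1/q}/2\rceil^n$, so $\alpha=n/q$.
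\end{example}

\subsection{When $A(\cdot)$ and $B(\cdot)$ are deterministic}\label{sec:rhs}

We now work under the hypotheses of Theorem~\ref{thm:exact}. Property~\eqref{eq:mink} takes a stronger form: for $\eta\in[0,1]$,
\begin{equation}\label{eq:mink2}
\begin{gathered}
\text{if $S$ is served at $z$ and $S'$ is served at $z'$,}\\
\text{then $\eta S+(1-\eta)S'$ is served at $\eta z+(1-\eta)z'$.}
\end{gathered}
\end{equation}

\subsubsection{The two exponents}\label{sec:exponents}

Let $V$ be the vertex set of $\Omega$ and let $h\coloneqq|V|$. Let $\Delta$ be the standard simplex of $\bbR^V$, with vertices $e_v$, and let $\pi$ be the linear map sending $e_v$ to $v$. Replacing $\Omega$ by $\Delta$ and $\boldb$ by $\boldb\circ\pi$ changes neither $\val^*$ nor any $\val_k$, so we work on $\Delta$. Norms and distances on $\bbR^V$ refer to the maximum norm. The \emph{mass} of a vector is the sum of its coordinates. For a non-empty $I\subseteq V$, let $\Delta_I$ be the corresponding face, let $H_I$ be the space of vectors of mass zero supported on $I$, and let $\one_I$ be the indicator vector of $I$.

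Call $\x$ \emph{optimal} if each vertex of $\Delta$ is served at $(\x,\val^*)$. By~\eqref{eq:mink2}, each point of $\Delta$ is then served as well. For the same reason, \eqref{comp} is a linear program with one recourse per vertex, so an optimal $\x$ exists. Define
\[
\widehat R\coloneqq\bigl\{(p,q,\eps)\colon\text{for some $\x$, the set $\{p,q\}$ and each vertex are served at }(\x,\val^*+\eps)\bigr\}\,.
\]
This is a projection of a polyhedron, hence a polyhedron. Two points $p,q\in\Delta$ are \emph{compatible} if $(p,q,0)\in\widehat R$, that is, if they can share a recourse in an optimal solution. The compatible pairs form a polytope $R$ containing all pairs $(p,p)$.

For a non-empty $I\subseteq V$, set
\[
L_I\coloneqq\operatorname{span}\{q-p\colon(p,q)\in R,\ p,q\in\Delta_I\}\qquad\text{and}\qquad\alpha(I)\coloneqq\dim H_I-\dim L_I\,.
\]
The number $\alpha(I)$ counts the directions of $\Delta_I$ in which an optimal recourse has to vary. Say that $I$ \emph{absorbs} $v\notin I$ if there is $(p,q)\in R$ with $p\in\Delta_I$, $q\in\Delta_{I\cup\{v\}}$, and $q_v>0$. Let $W(I)$ consist of $I$ and the vertices it absorbs. A \emph{chain} of length $m\geq0$ is a sequence of non-empty sets
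\[
I_0\subset I_1\subset\dots\subset I_m\subseteq V\qquad\text{with}\qquad I_i\not\subseteq W(I_{i-1})\quad\forall i\in[m]\,.
\]
Every non-empty subsequence of a chain is a chain. The exponents of Theorem~\ref{thm:exact} are
\[
\alpha\coloneqq\max_I\alpha(I)\,,\qquad\beta\coloneqq\text{the largest length of a chain with $\alpha(I_i)=\alpha$ for all $i$}\,.
\]
Absorption is tested by one linear program over $R$. A basis of $L_I$ is found by repeatedly optimizing linear forms that vanish on the vectors found so far. So $\alpha$ and $\beta$ are obtained from a number of linear programs bounded in terms of $h$ alone.

\begin{lemma}\label{lem:dim}
We have $\alpha+\beta\leq n$.
\end{lemma}

\begin{proof}
Points with the same image under $\pi$ are compatible. Hence $H_I\cap\ker\pi\subseteq L_I$, and $\alpha(I)\leq\dim\pi(\Delta_I)$. Suppose that $v\notin I$ lies in the affine hull of $\pi(\Delta_I)$. Moving the barycenter of $\Delta_I$ slightly towards $e_v$ keeps its image in $\pi(\Delta_I)$, so $I$ absorbs $v$. Therefore $\dim\pi(\Delta_{I_i})$ increases strictly along a chain. For a chain defining $\beta$, it starts at $\alpha$ or more and ends at $n$ or less.
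\end{proof}

\subsubsection{The lower bound}

\begin{lemma}\label{lem:exact-lower}
There is $c>0$ such that, for small $\eps>0$ and every $\x$, we have $\nu(\x,\val^*+\eps)\geq c\,\eps^{-\alpha}\log^\beta(1/\eps)$.
\end{lemma}

\begin{proof}
Let $\Gamma_I\subseteq\bbR^{V\setminus I}$ be the cone generated by the polytope $\{q_{V\setminus I}\colon(p,q)\in R,\ p\in\Delta_I\}$. It is closed, and $I$ absorbs $v\notin I$ if and only if $e_v\in\Gamma_I$.

By Hoffman's theorem~\cite{Hoffman}, the distance from a point to the solution set of a fixed feasible linear system is at most a constant times its largest violation. Apply this to a description of $\widehat R$ together with $\eps=0$ and $p_{V\setminus I}=0$, first without and then with $q_{V\setminus I}=0$. We get a constant $K$ such that, for all non-empty $I$ and all $(p,q,\eps)\in\widehat R$ with $\eps\geq0$,
\begin{align}
\dist(q_{V\setminus I},\Gamma_I)&\leq K\bigl(\eps+\|p_{V\setminus I}\|\bigr)\,,\label{eq:h1}\\
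\dist(q-p,L_I)&\leq K\bigl(\eps+\|p_{V\setminus I}\|+\|q_{V\setminus I}\|\bigr)\,.\label{eq:h2}
\end{align}
Consider a finite cover of $\Delta$ by cells at $(\x,\val^*+\eps)$. Any two points $p,q$ of the same cell satisfy $(p,q,\eps)\in\widehat R$.

Fix a chain $I_0\subset\dots\subset I_\beta$ with all $\alpha(I_i)=\alpha$, and vertices $v_i\in I_i\setminus W(I_{i-1})$ for $i\in[\beta]$. Choose $\eta>0$ with $\dist(e_{v_i},\Gamma_{I_{i-1}})\geq\eta$ for all $i$. Then choose $0<\rho\leq1/(2h)$ with $(2K+1)\rho<\eta/2$.

Consider the sequences $s=(s_1,\dots,s_\beta)$ of powers of $\rho$ such that $s_{i+1}\leq\rho s_i$ for $0\leq i\leq\beta$, where $s_0\coloneqq1$ and $s_{\beta+1}\coloneqq\eps$. There are $\Theta(\log^\beta(1/\eps))$ of them. For each one, let $P(s)$ be the set of $\lambda\in\Delta_{I_\beta}$ such that, for all $i\in[\beta]$,
\[
s_i/2\leq\lambda_{v_i}\leq s_i\qquad\text{and}\qquad\lambda_v\leq\rho s_i\quad\text{for the other }v\in I_i\setminus I_{i-1}\,.
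\]
Its points satisfy $\|\lambda_{V\setminus I_{i-1}}\|\leq s_i$ for $1\leq i\leq\beta+1$. These conditions leave a mass of at least $1/2$ to be distributed freely on $I_0$. So the volume of $P(s)$ in the affine hull of $\Delta_{I_\beta}$ is $\Theta\bigl(\prod_{i=1}^\beta s_i^{|I_i\setminus I_{i-1}|}\bigr)$.

No cell meets two of these sets. Otherwise, it contains $p\in P(s')$ and $q\in P(s)$ with, say, $s'_i\leq\rho s_i$ for some $i\in[\beta]$. By~\eqref{eq:h1}, the vector $q_{V\setminus I_{i-1}}$ is within $2K\rho s_i$ of $\Gamma_{I_{i-1}}$. It is also within $\rho s_i$ of $q_{v_i}e_{v_i}$, whose distance to that cone is at least $\eta s_i/2$. This contradicts the choice of $\rho$.

Now let $p,q\in P(s)$ lie in the same cell. By~\eqref{eq:h2}, we have $\dist(q-p,L_{I_i})\leq3Ks_{i+1}$ for $0\leq i\leq\beta$. Take an orthonormal basis of $H_{I_\beta}$ adapted to $L_{I_0}\subseteq\dots\subseteq L_{I_\beta}\subseteq H_{I_\beta}$. The coordinates of $q-p$ are $O(1)$ on the basis of $L_{I_0}$, they are $O(s_i)$ on the vectors added for $L_{I_i}$, and they are $O(\eps)$ on the last $\alpha$ vectors. Since $\alpha(I_i)=\alpha(I_{i-1})$, exactly $|I_i\setminus I_{i-1}|$ vectors are added for $L_{I_i}$. A cell thus covers a fraction $O(\eps^\alpha)$ of the volume of $P(s)$. Each $P(s)$ needs at least a constant times $\eps^{-\alpha}$ cells of its own, and the lemma follows.
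\end{proof}

\subsubsection{The upper bound}

We first build sets that are served at no loss in the objective, and that cover $\Delta$ up to an error $O(\eps)$. Given an optimal $\x$, call a subset of $\bbR^V_+$ \emph{good} if it is a non-negative multiple of a set served at $(\x,\val^*)$. Single points of $\bbR_+^V$ are good. So are non-empty subsets, convex hulls, and non-negative multiples of good sets. By~\eqref{eq:mink2}, so are their Minkowski sums. For a subspace $L$, let $\B_L$ be its closed unit ball.

\begin{lemma}\label{lem:blocks}
One can choose an optimal $\x^*$, a constant $K\geq1$, and vectors $w_{I,v}\in H_{I\cup\{v\}}$ for $v\in W(I)\setminus I$, with norm at most $K$ and $v$-th coordinate $1$, such that the following holds. For every non-empty $I$, the set $K\one_I+Q_I$ is good for $\x^*$, where
\[
Q_I\coloneqq\B_{L_I}+\sum_{v\in W(I)\setminus I}[0,1]\,w_{I,v}\,.
\]
\end{lemma}

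\begin{proof}
For each $I$, choose compatible pairs in $\Delta_I$ whose differences form a basis of $L_I$. For each $v$ absorbed by $I$, choose a pair $(p,q)$ showing this, and set $w_{I,v}\coloneqq(q-p)/q_v$. Each of these finitely many pairs is served for some optimal $\x$. Let $\x^*$ be the average of these decisions, or any optimal decision if there is no pair. It is optimal. A single point is served for every optimal decision, so by~\eqref{eq:mink2} a non-trivial initial part of each chosen segment $[p,q]$ is served at $(\x^*,\val^*)$.

Scaling these initial parts shows that $[0,1]\,w_{I,v}$ becomes good after a translation by a vector supported on $I$. The same holds for any segment centered at the origin along a chosen basis vector of $L_I$. Since $Q_I$ is contained in a sum of such segments, $g_I+Q_I$ is good for some $g_I$ supported on $I$. For large $K$, the point $K\one_I-g_I$ is non-negative, and we can add it.
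\end{proof}

From now on, ``good'' refers to $\x^*$. In the next proof, the coordinates of a scenario are grouped by order of magnitude. The magnitude of an absorbed coordinate need not be recorded, because a single segment $[0,1]\,w_{I,v}$ handles all small values at once. This is what removes the superfluous logarithms.

\begin{lemma}\label{lem:exact-upper}
Let $\eps$ be a small power of $2$. There is a family of $O(\eps^{-\alpha}\log^\beta(1/\eps))$ good sets such that every point of $\Delta$ is coordinatewise at least some point of mass at least $1-2h\eps$ in one of these sets.
\end{lemma}

\begin{proof}
Set $\rho\coloneqq1/(16hK)$, with $K$ as in Lemma~\ref{lem:blocks}. Given a point of $\Delta$, round its coordinates down to multiples of $\eps$, and call the result $\lambda$. Its mass $\mu$ lies in $[1-h\eps,1]$ and has at most $h+1$ possible values.

\smallskip
\emph{The chain of $\lambda$.} A \emph{cut} is a non-empty set $I\subseteq\supp\lambda$ such that $\lambda_v\leq\rho\lambda_u$ for all $u\in I$ and $v\notin I$. The cuts are nested, and $\supp\lambda$ is the largest. If $I$ is the smallest cut containing $v$, then $\lambda_v\leq\rho^{-h}\min_{u\in I}\lambda_u$. Indeed, sort the coordinates in decreasing order. A drop by a factor $1/\rho$ or more between two consecutive ones, from $v$ to the end of $I$, would give a smaller cut containing $v$.

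Let $I_0$ be the smallest cut. As long as $\supp\lambda\not\subseteq W(I_i)$, let $I_{i+1}$ be the smallest cut not contained in $W(I_i)$. This produces a chain $I_0\subset\dots\subset I_m$ with $\supp\lambda\subseteq W(I_m)$. Let $s_i$ be the largest power of $2$ not exceeding $\min_{v\in I_i}\lambda_v$. Then $1\geq s_0\geq\dots\geq s_m\geq s_{m+1}\coloneqq\eps$. With the convention $I_{-1}=W(I_{-1})=\varnothing$, we have for $0\leq i\leq m$
\begin{equation}\label{eq:scales}
\lambda_v\geq s_i\ \text{ on }I_i\,,\qquad\lambda_v\leq2\rho s_i\ \text{ outside }I_i\,,\qquad\lambda_v\leq2\rho^{-h}s_i\ \text{ on }I_i\setminus W(I_{i-1})\,.
\end{equation}
The last inequality holds because $I_i$ is the smallest cut containing such a $v$. For $i=0$, it shows that $s_0$ is bounded below by a positive constant. Hence there are $O(1)$ possibilities for $\mu$, $s_0$, and the chain.

\smallskip
\emph{Removing the absorbed coordinates.} Put $I_{m+1}\coloneqq\supp\lambda$ and $U_i\coloneqq(I_{i+1}\setminus I_i)\cap W(I_i)$ for $0\leq i\leq m$. For $v\in U_i$, set $a_v\coloneqq\lambda_v-s_{i+1}$ if $i<m$, and $a_v\coloneqq\lambda_v$ if $i=m$. By~\eqref{eq:scales}, we have $0\leq a_v\leq2\rho s_i$. Define
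\[
\lambda'\coloneqq\lambda-\sum_{i=0}^m\sum_{v\in U_i}a_vw_{I_i,v}\,.
\]
This vector has mass $\mu$ and is supported on $I_m$. Consider $v\in I_i\setminus I_{i-1}$ with $i\leq m$. If $v\in W(I_{i-1})$, the terms of index less than $i$ turn the coordinate $\lambda_v$ into $s_i$. Otherwise, they leave it unchanged. In both cases the result is in $[s_i,2\rho^{-h}s_i]$. The terms of index at least $i$ change it by at most $2\rho hKs_i=s_i/8$. Therefore $\lambda'$ belongs to the set $P$ of vectors $p$ of mass $\mu$, supported on $I_m$, such that
\[
s_i/2\leq p_v\leq3\rho^{-h}s_i\qquad\forall i\in\{0,\dots,m\}\;\;\forall v\in I_i\setminus I_{i-1}\,.
\]
The set $P$ depends only on $\mu$, the chain, and the $s_i$.

\smallskip
\emph{The good sets.} Consider the symmetric convex body
\[
D\coloneqq\sum_{i=0}^m2\rho s_i\B_{L_{I_i}}+\rho\eps\,\B_{H_{I_m}}
\]
of $H_{I_m}$. Fix, independently of $\lambda$, a maximal set $\mathcal N\subseteq P$ such that the sets $p+D/2$ for $p\in\mathcal N$ are pairwise disjoint. The sets $p+D$ then cover $P$. For $p\in\mathcal N$, put in our family the set
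\[
S_p\coloneqq p-\rho\eps\one_{I_m}+\sum_{i=0}^m2\rho s_iQ_{I_i}\,.
\]
It is the sum of the good sets $2\rho s_i(K\one_{I_i}+Q_{I_i})$ and of a point supported on $I_m$. On $I_i\setminus I_{i-1}$, the coordinates of this point are at least $s_i/2-\rho s_i-2\rho hKs_i>0$. So $S_p$ is good.

Choose $p\in\mathcal N$ with $\lambda'\in p+D$, and let $\xi$ be the summand in $\rho\eps\,\B_{H_{I_m}}$ of a decomposition of $\lambda'-p$. Since $0\leq a_v\leq2\rho s_i$ on $U_i$, the point $\lambda-\xi-\rho\eps\one_{I_m}$ belongs to $S_p$. It is coordinatewise at most $\lambda$, and its mass is at least $1-2h\eps$, as required.

\smallskip
\emph{Counting.} Write $h_i\coloneqq\dim H_{I_i}$ and $l_i\coloneqq\dim L_{I_i}$, with $h_{-1}=l_{-1}=0$. The points of $P+D/2$ have coordinates $O(s_i)$ on $I_i\setminus I_{i-1}$. So the $h_m$-dimensional volume of this set is $O\bigl(\prod_{i=0}^ms_i^{h_i-h_{i-1}}\bigr)$. In an orthonormal basis adapted to $L_{I_0}\subseteq\dots\subseteq L_{I_m}\subseteq H_{I_m}$, the body $D$ contains a box of volume $\Theta\bigl(\eps^{h_m-l_m}\prod_{i=0}^ms_i^{l_i-l_{i-1}}\bigr)$. Write $s_i/s_{i+1}=2^{g_i}$. Dividing the two volumes and using $h_i-l_i=\alpha(I_i)$ gives
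\[
|\mathcal N|=O\Bigl(\prod_{i=0}^m(s_i/s_{i+1})^{\alpha(I_i)}\Bigr)=O\Bigl(\eps^{-\alpha}\prod_{i=0}^m2^{-(\alpha-\alpha(I_i))g_i}\Bigr)\,.
\]
For fixed $\mu$, $s_0$, and chain, we sum this over the non-negative integers $g_0,\dots,g_m$ with sum $\log_2(s_0/\eps)$. Each index with $\alpha(I_i)<\alpha$ contributes a convergent geometric series. The sets with $\alpha(I_i)=\alpha$, if there are any, form a chain, so there are at most $\beta+1$ of them. One of their $g_i$ is determined by all the other $g_j$, and each remaining one has $O(\log(1/\eps))$ values. The total is $O(\eps^{-\alpha}\log^\beta(1/\eps))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By hypothesis, $\Delta$ is covered by finitely many sets $C_1,\dots,C_{k^\circ}$ served at some $(\x^\circ,t^\circ)$, and we may take $t^\circ>\val^*$. Let $\eps$ be a small power of $2$ and set $\delta\coloneqq2h\eps$. All points of a good set have the same mass. Keep the sets of Lemma~\ref{lem:exact-upper} of mass at least $1-\delta$, and normalize them to mass $1$. We obtain sets $S$ served at $(\x^*,\val^*)$ such that every $\lambda\in\Delta$ satisfies $\lambda\geq(1-\delta)p$ for some point $p$ of some $S$. This inequality means that $\lambda\in(1-\delta)p+\delta\Delta$. Thus the sets $(1-\delta)S+\delta C_i$ cover $\Delta$. By~\eqref{eq:mink2}, they are all served at
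\[
\bigl((1-\delta)\x^*+\delta\x^\circ,\ \val^*+\delta(t^\circ-\val^*)\bigr)\,.
\]
There are $O(\eps^{-\alpha}\log^\beta(1/\eps))$ of them. This proves that $\val_\infty=\val^*$ and, since $N$ is monotone, the upper bound on $N$. The lower bound is Lemma~\ref{lem:exact-lower}, and $\alpha+\beta\leq n$ is Lemma~\ref{lem:dim}. The estimates on $\val_k-\val^*$ follow from~\eqref{eq:convert}.
\end{proof}

\subsubsection{Possible rates and generic rates}

\begin{example}[All pairs of exponents]\label{ex:all}
Let $\alpha,\beta\geq0$ be integers with $\alpha+\beta\leq n$, and let $\Omega=[0,1]^n$. Minimize $x\geq0$ subject to
\[
|y_i-\omega_i|\leq x\quad(1\leq i\leq\alpha)\qquad\text{and}\qquad y_i\leq\omega_i\leq2y_i+x\quad(\alpha<i\leq\alpha+\beta)\,.
\]
Then $\val^*=0$, and the cells are products of intervals. For $x=\eps$, covering $[0,1]$ greedily takes $\lceil1/(2\eps)\rceil$ intervals for a coordinate of the first kind and $\lceil\log_2(1+1/\eps)\rceil$ for one of the second kind. In both cases, $[0,1]$ contains equally many points no two of which share an interval: take the points $2j\eps'$, respectively $(2^j-1)\eps'$, for $j=0,1,\dots$ and $\eps'$ slightly larger than $\eps$. Taking products gives
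\[
N(\eps)=\lceil1/(2\eps)\rceil^\alpha\,\lceil\log_2(1+1/\eps)\rceil^\beta\,.
\]
\end{example}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $B'$ be the matrix $B$ with the extra row $\boldd^\top$. Fix a finite set of generators of the cone $\{u\geq0\colon u^\top B'=0\}$. For an optimal $\x$, write the constraints of a cell at $(\x,\val^*)$, including the bound on the cost, as $B'\y\leq g(\omega)$. The linear part of $g$ is $F$ with an extra zero row. By Farkas' lemma, a non-empty compact set $S\subseteq\Omega$ is served if and only if
\[
\sum_ru_r\min_{\omega\in S}g_r(\omega)\geq0\qquad\text{for every generator }u\,.
\]
These inequalities hold when $S$ is a point. If the support of $u$ contains no uncertain row, its inequality does not depend on $S$.

For $F$ outside a finite union of hyperplanes, which does not depend on $\boldb_0$, each other generator gives a function $u^\top g$ taking distinct values at the vertices of $\Omega$. Being non-negative on $\Omega$, this function is positive except possibly at one vertex. By continuity, every point of $\Omega$ other than a vertex has a neighborhood in $\Omega$ served at $(\x,\val^*)$.

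If $|I|\geq2$, the image under $\pi$ of the barycenter of $\Delta_I$ is not a vertex. So this barycenter is compatible with all nearby points of $\Delta$, which gives $L_I=H_I$ and $W(I)=V$. If $|I|=1$, then $H_I=\{0\}$. Hence $\alpha=0$, and every chain has length at most $1$.
\end{proof}

\end{document}
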